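# Efficient Least Squares for Total Effects in Large Nonparametric Causal Graphs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear structural equation model with independent errors, recursive least squares estimates every identified total effect, and no regular estimator based on the sample covariance does better. We study the same task when the mechanisms are nonparametric and the number of variables $p$ may exceed the sample size $n$. The graph has bounded degree, has no hidden variables, and is known up to a maximally oriented partially directed acyclic graph. Treatments and outcomes are categorical, and the other variables are categorical or periodic continuous. Each conditional density is bounded away from zero, is Hölder smooth of order $s$, and has at most $d$ continuous arguments. We show that a plug-in estimator built from least squares is semiparametrically efficient for every identified effect, under point or joint intervention, if $p=o\{n^{4s/d-1}(\log n)^{-4s/d}\}$. Conversely, if $p/n^{4s/d-1}\to\infty$, there are graphs on which no estimator is uniformly $\sqrt n$-consistent. The threshold is thus sharp up to a logarithmic factor. It reduces to $s>d/4$ for a fixed graph, and it allows $p\gg n$ when $s>d/2$.

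**Keywords:** causal inference, semiparametric efficiency, g-formula, partially directed acyclic graph, high-dimensional model

## 1. Introduction

A causal model on a directed acyclic graph (DAG) generates each variable from its parents. Without hidden confounding or selection, the observed density is

$$\prod_{v\in V}k_v(x_v\mid x_{\mathrm{Pa}(v)}),\tag{1}$$

and an intervention replaces the factors of the treatment variables by point masses. The DAG is often known only up to a class represented by a maximally oriented partially directed acyclic graph (MPDAG).

For linear mechanisms, Guo and Perković (2022) estimate any effect identified from an MPDAG by combining least squares regressions on parent sets. Their estimator is optimal among regular estimators based on the sample covariance, for a fixed graph as $n\to\infty$. In presenting that work, they asked what can be done beyond linearity. We would like a nonparametric estimator with three properties.

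**Completeness.** It applies to every identified effect, however many variables are intervened on.

**Efficiency.** It attains the semiparametric bound, which accounts for all conditional independences in the graph.

**Reach.** It does so for graphs as large, and mechanisms as rough, as any estimator can handle.

The last property is the difficult one. The usual route to efficiency fits (1), adds an influence function correction, and bounds the remainder by the squared error of the fit. With $p$ mechanisms of smoothness $s$ and dimension $d$, that error has order $pn^{-2s/(2s+d)}$. Making it $o(n^{-1/2})$ requires $s>d/2$ and $p=o(\sqrt n)$.

We show that the actual threshold, up to a logarithmic factor, is

$$p^*=n^{4s/d-1}.$$

Below it, least squares is complete and efficient (Theorem 5, Corollary 6 and Proposition 7). The estimator regresses piecewise polynomials of each variable on piecewise polynomials of its parents, substitutes the fits into the g-formula, and averages over the position of the grid. It uses no inverse weighting, influence function correction or sample splitting. Above the threshold, there are graphs on which no estimator attains the rate $n^{-1/2}$ (Theorem 8). For example, with $s=d=2$, efficient estimation is possible with nearly $n^3$ variables, and in general with no more.

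Two facts drive the upper bound. First, the sampling errors of the $p$ regressions do not accumulate, whatever the depth of the graph. Second, the approximation errors, each of size $h^s$ on a grid of width $h$, produce a bias of order $\sqrt p\,h^{2s}$ rather than $ph^s$.

These results have restrictions. The graph has bounded degree, the mechanisms are bounded away from zero, treatments and outcomes are categorical, and continuous variables are periodic. The threshold is a worst case over graphs.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 defines the estimator and states the results. Sections 5 and 6 prove the upper and lower bounds. Two analytic lemmas are proved in the Appendix.

## 2. Related work

Rotnitzky and Smucler (2020) derive the efficient influence function of a treatment mean in a nonparametric DAG model. Guo, Perković and Rotnitzky (2023) identify the variables that it depends on and give a g-formula whose plug-in estimator is efficient for discrete data. Influence function estimators for other graphical models appear in Jung et al. (2021) and Bhattacharya et al. (2022); see also Nabi et al. (2026). These works hold the graph fixed.

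For a single treatment with $d$ baseline covariates, the threshold $s=d/4$ is known. Robins et al. (2009) prove the lower bound, and our lower bound replicates a construction of their type across the graph. Higher-order influence functions attain the threshold (Robins et al., 2017; Liu et al., 2017), and Newey and Robins (2018) study cross-fitted series estimators with the same aim. These papers allow unequal smoothness and rougher covariate densities than we do. Our result covers general graphs and joint interventions, and determines how the threshold moves with $p$.

For large discrete networks, Bhattacharyya et al. (2020) show that learning the whole interventional distribution takes a sample size linear in $p$. They also give bounds free of $p$ for a single intervention and a few outcomes. Zeng et al. (2024) let the number of categories of a confounder grow. In tabular Markov decision processes, Xie et al. (2019) and Yin and Wang (2020) analyze off-policy estimators through an unbiased surrogate and a martingale decomposition, and the latter prove efficiency. We use both devices. I am not aware of an earlier efficiency result for nonparametric continuous mechanisms with $p\gg n$.

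Several other ingredients are classical. Least squares estimation of conditional densities appears in Lacour (2007). Averaging over grids goes back to Scott (1985) and Coifman and Donoho (1995). Giné and Nickl (2008) use translation invariance to obtain a bias of order $h^{2s}$ for a quadratic functional. Lemma 9 rests on the factorization of Tian and Pearl (2002).

## 3. Nonparametric causal models and effect identification

### 3.1 The model

Let $\mathcal D$ be a DAG on $V=\{1,\dots,p\}$, numbered in a topological order. Write $\mathrm{Pa}$ and $\mathrm{Ch}$ for parents and children, and $\mathrm{Fa}(v)=\{v\}\cup\mathrm{Pa}(v)$ for the family of $v$. Each $X_v$ is either *categorical*, with values in a finite set, or *continuous*, with values in the circle $\mathbb T=\mathbb R/\mathbb Z$. Let $H_v$ be the set of continuous vertices in $\mathrm{Fa}(v)$.

Integrals, densities, volumes and the inner product $\langle\cdot,\cdot\rangle$ refer to uniform probability measures. For $s>0$, the Hölder norm $\|g\|_s$ is the largest of the supremum norms of the partial derivatives of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of those of top order. Derivatives are taken in the continuous arguments, and the maximum is taken over the categorical ones. Put $\bar s=\min(s,1)$.

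**Assumption 1.** Every vertex has at most $m$ neighbors, $|H_v|\le d$ for all $v$, and every categorical variable has at most $\Gamma$ values. The law $P$ has density (1), with $k_v\ge1/\Gamma$ and $\|k_v\|_s\le\Gamma$ for all $v$.

We take $\Gamma\ge2$ and $d\le m+1$. Constants $c,C>0$ depend only on $(m,s,\Gamma)$, never on $p$, and may change between occurrences. We observe $n\ge2$ independent draws $X^{(1)},\dots,X^{(n)}$ from $P$, with empirical measure $\mathbb P_n$.

**Lemma 2.** Let the size of $S\subseteq V$ be bounded in terms of $m$. The conditional density of $X_S$ given all other variables, as a function of $x_S$, is at least $c$ and has Hölder norm at most $C$. The same holds for the marginal density of $X_S$.

**Proof.** The conditional density is the normalized product of the boundedly many $k_w$ with $w\in S\cup\mathrm{Ch}(S)$. The marginal density is an average of conditional densities. ∎

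The same argument gives a second fact.

(∗) If some categorical variables are held fixed and the others are generated along $\mathcal D$ from kernels with values in $[1/(2\Gamma),2\Gamma]$, then the marginal density on $S$ is at most $C$.

### 3.2 Total effects and identification

Let $A$ and $Y$ be disjoint sets of categorical vertices, of any sizes, and put $W=V\setminus A$. Fix treatment values $x_A^*$ and a known function $f(x_Y)$ with $|f|\le1$. Let $k_v^*=k_v$ for $v\in W$, and let $k_v^*$ be the density of the point mass at $x_v^*$ for $v\in A$. The interventional law $Q$ has density $\prod_vk_v^*$ (Robins, 1986). Our target is

$$\theta=\mathbb E[f(X_Y)\mid\mathrm{do}(X_A=x_A^*)]=\int f\prod_vk_v^*\,dx.\tag{2}$$

A total effect is a difference of two such quantities, and the expansions below can be subtracted.

**Theorem 3 (Perković, 2020).** The interventional law of $X_Y$ is identified from an MPDAG $\mathcal G$ exactly when every proper possibly causal path from $A$ to $Y$ in $\mathcal G$ begins with a directed edge.

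In that case (2) has the same value for every DAG represented by $\mathcal G$, so we may take $\mathcal D$ to be any one of them. Assumption 1 does not depend on this choice, apart from the value of $\Gamma$. Indeed, equivalent DAGs have the same skeleton. They are connected by covered edge reversals (Chickering, 1995), which preserve the maximal families. Finally, each $k_v$ is a ratio of two marginal densities covered by Lemma 2.

### 3.3 The efficient influence function

Let $\pi_v$ be the density of $X_{\mathrm{Pa}(v)}$ under $P$. For $v\in W$, define

$$\tilde b_v=\int f\prod_{w\ne v}k_w^*\,dx_{V\setminus\mathrm{Fa}(v)},\qquad b_v=\tilde b_v-\int\tilde b_v\,dx_v,\qquad \psi_v=\frac{b_v-\int b_vk_v\,dx_v}{\pi_v}.$$

Put $\psi=\sum_{v\in W}\psi_v$ and $\sigma^2=\mathbb E_P\psi^2$. A *score at $v$* is a square-integrable function $\zeta$ of the variables in $\mathrm{Fa}(v)$ that has mean zero given those in $\mathrm{Pa}(v)$. For a score at $v\in W$,

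$$\mathbb E_Q[f\zeta]=\langle b_v,k_v\zeta\rangle=\mathbb E_P[\psi_v\zeta].\tag{3}$$

The left side is the derivative of $\theta$ along $k_v(1+t\zeta)$. Scores at different vertices are orthogonal, and $\psi_v$ is a score at $v$. Hence $\psi$ is the efficient influence function in the nonparametric model of $\mathcal D$.

## 4. Recursive least squares

Let $1/h$ be an integer and put $\ell=\lceil2s\rceil$. Let $u=(u_v)$ assign a shift $u_v\in\mathbb T$ to each continuous vertex. The *cells* of a continuous vertex are the arcs $u_v+[jh,(j+1)h)$. The cells of a categorical vertex are its single values. Cells of a set of vertices are products.

For continuous $v$, let $\varphi_v(x_v)$ list the Legendre polynomials of degrees $0,\dots,\ell$, evaluated at the relative position of $x_v$ in its arc. Normalize them to be orthonormal under the uniform law on the arc. For categorical $v$, put $\varphi_v=1$. Let $\varphi_{\mathrm{Pa}}$ be the tensor product of these vectors over $\mathrm{Pa}(v)$.

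For a cell $B$ of $\mathrm{Pa}(v)$ and a cell $B'$ of $v$, define

$$G=\frac{\mathbb P_n[1_B\,\varphi_{\mathrm{Pa}}\varphi_{\mathrm{Pa}}^\top]}{\mathrm{vol}(B)},\qquad R=\frac{\mathbb P_n[1_{B\times B'}\,\varphi_{\mathrm{Pa}}\varphi_v^\top]}{\mathrm{vol}(B\times B')},\qquad \hat k_v=\varphi_{\mathrm{Pa}}^\top G^{-1}R\,\varphi_v\ \text{ on }B\times B'.$$

Thus $G^{-1}R$ is a matrix of least squares coefficients. Least squares reproduces constants, so $\int\hat k_v\,dx_v=1$.

**Definition 4.** Let $\hat\theta_u$ be (2) with $\hat k_v$ in place of $k_v$ for every $v\in W$. Set $\hat\theta_u=0$ if some $G$ is singular or some $\hat k_v$ takes a negative value. The estimator is $\hat\theta=\int\hat\theta_u\,du$.

No high-dimensional integral has to be evaluated exactly. One can draw $u$, fit the regressions, simulate one unit from the fitted interventional law, and record $f$. Averaging $T$ independent repetitions adds at most $1/T$ to the mean squared error.

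**Theorem 5.** Suppose Assumption 1 holds, $h\le c$ and $nh^d\ge C\log(np)$. Then $\mathbb E_P\psi^4\le C$, and

$$n\,\mathbb E\big(\hat\theta-\theta-\mathbb P_n\psi\big)^2\le C\left\{\frac{\log(np)}{nh^d}+h^{2\bar s}+nph^{4s}+\big(nph^{4s}\big)^{1/2}\right\}.$$

**Corollary 6.** Fix $m,s,\Gamma$ and $d\ge1$. Let the graph, the law, the intervention and $f$ vary with $n$, subject to Assumption 1 and

$$p=o\big\{n^{4s/d-1}(\log n)^{-4s/d}\big\}.$$

There is a choice of $h$, depending only on $(n,p,s,d)$, for which $\sqrt n(\hat\theta-\theta-\mathbb P_n\psi)\to0$ in mean square. Consequently $n\mathbb E(\hat\theta-\theta)^2-\sigma^2\to0$. If $\liminf\sigma>0$, then $\sqrt n(\hat\theta-\theta)/\sigma$ converges in law to $\mathcal N(0,1)$. For $d=0$, the same conclusions hold when $\log p=o(n)$.

**Proof.** Let $\epsilon=pn^{1-4s/d}(\log n)^{4s/d}$, which tends to zero, and take $h^d\sim\epsilon^{-d/(8s)}(\log n)/n$. Then $nph^{4s}\sim\epsilon^{1/2}$, $h\to0$ and $nh^d/\log(np)\to\infty$. Apply Theorem 5 and Lyapunov's central limit theorem. For $d=0$ the estimator does not involve $h$, so we may let $h\to0$ in the bound. ∎

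When $\liminf\sigma>0$, a confidence interval needs no estimate of $\psi$. Compute $\hat\theta$ on a fixed number of equal, disjoint batches and use Student's interval.

The next result shows that $\sigma^2$ remains the right benchmark however large $p$ is.

**Proposition 7.** Suppose Assumption 1 holds and $n\ge C$. Let $P_t$ have mechanisms $k_v(1+t\psi_v)$ for $v\in W$ and $k_v$ for $v\in A$. For $|t|\le n^{-1/3}$, these laws satisfy Assumption 1 with $2\Gamma$ in place of $\Gamma$, and every estimator $T$ satisfies

$$\sup_{|t|\le n^{-1/3}}n\,\mathbb E_{P_t}\{T-\theta(P_t)\}^2\ge\sigma^2-Cn^{-1/3}.$$

**Theorem 8.** Let $d\ge1$, $m\ge d+1$ and $p\ge\max(d+2,p^*)$, where $p^*=n^{4s/d-1}$. There are a DAG on $p$ vertices, an intervention and a function $f$ such that

$$\inf_T\sup_P\mathbb E_P\{T-\theta(P)\}^2\ge c\min\left\{1,\ \frac1n\Big(\frac p{p^*}\Big)^{d/(4s+d)}\right\}.$$

The supremum is over laws satisfying Assumption 1 for that DAG.

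## 5. Efficiency theory

We now prove Theorem 5. Write $N=nh^d$.

### 5.1 An orthogonality lemma

Let $D_v=\{v\}\cup H_v\cup\mathrm{Ch}(H_v)$. Every kernel that involves a vertex of $H_v$ belongs to a vertex of $D_v$. Call $I\subseteq W$ *separated* if the sets $D_v$, $v\in I$, are pairwise disjoint. Each $D_v$ lies within distance two of $v$, so greedy coloring partitions $W$ into at most $C$ separated sets.

**Lemma 9.** Let $(O_v)_{v\in V}$ be random elements whose density factorizes according to $\mathcal D$. Let $I$ be separated, and let $\mathcal R$ be the $\sigma$-field generated by the $O_w$ with $w\notin\bigcup_{v\in I}H_v$.

(i) Given $\mathcal R$, the blocks $O_{H_v}$, $v\in I$, are independent. The density of $O_{H_v}$ is proportional to the product of the kernels at the vertices of $D_v$.

(ii) If $\zeta_v$ is a score at $v$ for this law, then the variables $\mathbb E[\zeta_v\mid\mathcal R]$, $v\in I$, are pairwise orthogonal.

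**Proof.** No kernel involves two blocks, and the kernels at $D_v$ involve no block other than $O_{H_v}$. This gives (i).

For (ii), let $\mathcal R_w$ be generated by those generators of $\mathcal R$ whose index is at most $w$. Consider the martingale $w\mapsto\mathbb E[\zeta_v\mid\mathcal R_w]$. It is zero for $w<v$. For $w\ge v$, apply the argument for (i) to $(O_1,\dots,O_w)$. The density of $O_{H_v}$ given $\mathcal R_w$ is proportional to the product of the kernels at $D_v\cap\{1,\dots,w\}$, and the other arguments of $\zeta_v$ are $\mathcal R_v$-measurable. So this martingale moves only at times in $D_v$. Martingales that start at zero and move at disjoint sets of times are orthogonal. ∎

Our first application shows that the influence function is smooth, uniformly in the size of the graph.

**Proposition 10.** We have $\sum_{v\in W}\|b_v\|_s^2\le C$, $\sum_{v\in W}\|\psi_v\|_s^2\le C$ and $\mathbb E_P\psi^4\le C$.

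**Proof.** It suffices to bound the first sum over a separated set $I$ on which $b_v\ne0$. Choose numbers $0<t_v<\|b_v\|_s$. The Hölder unit ball is convex, symmetric and closed in $L^2$. By separation, there is a square-integrable function $a_v$ of $x_{\mathrm{Fa}(v)}$ such that

$$\langle a_v,b_v\rangle\ge t_v^2,\qquad|\langle a_v,g\rangle|\le t_v\|g\|_s\quad\text{for all }g.$$

Put $\zeta_v=(a_v-\int a_v\,dx_v)/k_v$, and apply Lemma 9 to $Q$. By part (i), $\mathbb E_Q[\zeta_v\mid\mathcal R]$ is the integral over $x_{H_v}$ of $k_v\zeta_v$ against a function of Hölder norm at most $C$. Fixing the categorical arguments and centering in $x_v$ cost only constant factors, so $|\mathbb E_Q[\zeta_v\mid\mathcal R]|\le Ct_v$.

The outcomes are categorical, so $f$ is $\mathcal R$-measurable. By (3) and part (ii),

$$\sum_{v\in I}t_v^2\le\mathbb E_Q\Big[f\sum_{v\in I}\mathbb E_Q[\zeta_v\mid\mathcal R]\Big]\le C\Big(\sum_{v\in I}t_v^2\Big)^{1/2}.$$

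This proves the first claim. Lemma 2 gives $\|\psi_v\|_s\le C\|b_v\|_s$, which proves the second. The $\psi_v$ are martingale differences under $P$, so Azuma's inequality gives the third. ∎

### 5.2 Sampling error and approximation error

Fix $u$ and $v\in W$. In each cell, let $\bar R$ be the conditional mean of $R$ given the observed values of $X_{\mathrm{Pa}(v)}$. When $G$ is invertible,

$$\hat k_v=k_v+M_v+\Delta_v,\qquad M_v=\varphi_{\mathrm{Pa}}^\top G^{-1}(R-\bar R)\varphi_v,\qquad\Delta_v=\varphi_{\mathrm{Pa}}^\top G^{-1}\bar R\varphi_v-k_v.$$

Both $M_v$ and $\Delta_v$ integrate to zero in $x_v$.

We will need $\Delta_v$ as a linear functional of $k_v$. For $x\in B\times B'$ and a bounded function $\gamma$ on $[-h,h]^{H_v}$, put

$$R^\gamma=\frac1{n\,\mathrm{vol}(B\times B')}\sum_{i:\,X^{(i)}_{\mathrm{Pa}}\in B}\varphi_{\mathrm{Pa}}(X^{(i)})\int_{B'}\gamma\big((X^{(i)}_{\mathrm{Pa}},y)_{H_v}-x_{H_v}\big)\,\varphi_v(y)^\top dy,$$

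$$\mu(\gamma)=\varphi_{\mathrm{Pa}}(x)^\top G^{-1}R^\gamma\varphi_v(x)-\gamma(0).$$

The first diagonal entry of $G$ is the normalized count in $B$, so $\|R^\gamma\|\le C\|G\|\|\gamma\|_\infty$. By the definitions, and because least squares reproduces polynomials,

$$\Delta_v(x)=\mu\{k_v(x+\cdot)\},\qquad\mu(\gamma)=0\ \text{ for polynomials }\gamma\text{ of degree at most }\ell.\tag{4}$$

In $k_v(x+\cdot)$, only the continuous coordinates are translated.

Let $\eta=C_0\{\log(np)/N\}^{1/2}$. Let $\mathcal A_v$ be the event that $\|G-\mathbb EG\|\le\eta$ in every cell of $\mathrm{Pa}(v)$. Let $\mathcal E_v$ be the event that, in addition, $\|R-\bar R\|\le\eta$ in every cell of $\mathrm{Fa}(v)$. Each matrix entry here is a sum of independent centered terms, bounded by $C/N$ and with total variance at most $C/N$. There are at most $Cn$ cells. For large enough $C_0$, Bernstein's inequality gives

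$$\Pr(\mathcal E_v^c)\le\rho:=(np)^{-4}.$$

The hypotheses of Theorem 5 make $\eta$ and $h$ as small as we need. By Lemma 2,

$$\|G-\pi_v(x)\,\mathrm{Id}\|\le\eta+Ch^{\bar s}\quad\text{for }x\in B,\text{ on }\mathcal A_v.\tag{5}$$

So the eigenvalues of $G$ lie in $[c,C]$ on $\mathcal A_v$. On $\mathcal E_v$ we have $|M_v|\le C\eta$. Subtracting a Taylor polynomial in (4) also gives $|\Delta_v|\le Ch^s$.

For $v\in W$ and $\lambda\in[0,1]$, define

$$\tilde k_v=k_v+1_{\mathcal A_v}M_v,\qquad k_v^\lambda=k_v+1_{\mathcal E_v}(M_v+\lambda\Delta_v).$$

For $v\in A$, let both equal $k_v^*$. Let $\tilde\theta_u$ and $\theta_u^\lambda$ be the corresponding values of (2). The kernels $\tilde k_v$ may be negative, but they are conditionally unbiased. For $v\in W$, the kernels $k_v^\lambda$ are probability densities with values in $[1/(2\Gamma),2\Gamma]$. On $\mathcal E=\bigcap_{v\in W}\mathcal E_v$,

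$$\hat\theta_u=\theta_u^1,\qquad\tilde\theta_u=\theta_u^0.\tag{6}$$

### 5.3 Sampling errors do not accumulate

**Proposition 11.** For every $u$, $\ n\,\mathbb E(\tilde\theta_u-\theta-\mathbb P_n\psi)^2\le C(\eta^2+h^{2\bar s})$.

**Proof.** Let $\mathcal F_v$ be generated by all observations of $X_1,\dots,X_v$. Put $M_v^\circ=1_{\mathcal A_v}M_v$, so that $\mathbb E[M_v^\circ\mid\mathcal F_{v-1}]=0$.

*Step 1: one regression.* Let $\Pi$ be the $L^2$ projection onto the piecewise polynomials on $\mathrm{Fa}(v)$. If $\Pi a=\varphi_{\mathrm{Pa}}^\top\alpha\varphi_v$ on a cell, put $\hat a=\varphi_{\mathrm{Pa}}^\top G^{-1}\alpha\varphi_v$ there. Then

$$\langle M_v,a\rangle=\mathbb P_n\Big(\hat a-\int\hat a\,k_v\,dx_v\Big).\tag{7}$$

Moreover, $\mathbb P_n\int\hat a^2dx_v=\sum_{B,B'}\mathrm{vol}(B\times B')\operatorname{tr}(\alpha^\top G^{-1}\alpha)$. Since $k_v\le\Gamma$, every $\mathcal F_{v-1}$-measurable function $a$ satisfies

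$$\mathbb E\big[\langle M_v^\circ,a\rangle^2\mid\mathcal F_{v-1}\big]\le\frac Cn\|\Pi a\|_2^2.\tag{8}$$

*Step 2: induction along the graph.* Let $q_w=\prod_{v\le w}k_v^*$ and $\tilde q_w=\prod_{v\le w}\tilde k_v$, with associated measures $Q_w$ and $\tilde Q_w$. For a bounded nonrandom $g(x_1,\dots,x_w)$, put

$$g_v=\int g\prod_{v<j\le w}k_j^*\,dx_{v+1}\cdots dx_w,\qquad\delta_v=g_v-g_{v-1}.$$

These are the martingale increments of $g$ under $Q$, so $\sum_v\mathbb E_Q\delta_v^2\le\mathbb E_Qg^2$. Let $a_v$ and $\tilde a_v$ be the integrals of $q_{v-1}\delta_v$ and $\tilde q_{v-1}\delta_v$ over the coordinates outside $\mathrm{Fa}(v)$. Telescoping, and using $\int M_v^\circ dx_v=0$, gives

$$(\tilde Q_w-Q_w)g=L(g)+L'(g),\qquad L(g)=\sum_v\langle M_v^\circ,a_v\rangle,\qquad L'(g)=\sum_v\langle M_v^\circ,\tilde a_v-a_v\rangle.$$

Both sums run over $v\in W$ with $v\le w$, and both are sums of martingale differences.

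The Cauchy–Schwarz inequality, (∗) and $k_v\ge1/\Gamma$ give $\|a_v\|_2^2\le C\,\mathbb E_Q\delta_v^2$. By (8),

$$\mathbb EL(g)^2\le(C_1/n)\,\mathbb E_Qg^2.$$

We claim that, for all $w$ and $g$,

$$\mathbb E\{(\tilde Q_w-Q_w)g\}^2\le(4C_1/n)\,\mathbb E_Qg^2.\tag{9}$$

This is trivial for $w=0$. Suppose that it holds below $w$. Let $(\phi_j)$ be the orthonormal basis of the range of $\Pi$ formed from the Legendre products on single cells. Put $g_{vj}=\int\phi_j\delta_v\,dx_v$, so that

$$\langle\tilde a_v-a_v,\phi_j\rangle=(\tilde Q_{v-1}-Q_{v-1})g_{vj}.$$

At any point, the squares of the parent factors of this basis sum to at most $Ch^{-d}$. Bessel's inequality in $x_v$ therefore gives $\sum_j\mathbb E_Qg_{vj}^2\le Ch^{-d}\,\mathbb E_Q\delta_v^2$. By (8) and the induction hypothesis,

$$\mathbb EL'(g)^2\le\frac{C_2}{N}\cdot\frac{4C_1}n\,\mathbb E_Qg^2.\tag{10}$$

We may assume $N\ge4C_2$. The triangle inequality then proves (9), and (10) holds for every $w$.

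*Step 3: the linear term.* Take $w=p$ and $g=f$. The difference $a_v-b_v$ does not depend on $x_v$, so $L(f)=\sum_v\langle M_v^\circ,b_v\rangle$. By (5) and the bound $\|\Pi b_v-b_v\|_\infty\le Ch^s\|b_v\|_s$,

$$\|\hat b_v-b_v/\pi_v\|_\infty\le C(\eta+h^{\bar s})\|b_v\|_s\quad\text{on }\mathcal A_v.$$

The variables $\langle M_v^\circ,b_v\rangle-\mathbb P_n\psi_v$ are martingale differences. Using (7), we obtain

$$n\,\mathbb E\{L(f)-\mathbb P_n\psi\}^2\le C(\eta^2+h^{2\bar s}+\rho)\sum_v\|b_v\|_s^2.$$

Now apply Proposition 10 and (10), and note that $1/N+\rho\le C\eta^2$. ∎

### 5.4 Approximation errors cancel to second order

The errors $\Delta_v$ depend on the same observations as the other fitted kernels, so they cannot be treated as fixed perturbations. We handle this dependence by placing the data and two simulated units in one larger model on the same DAG.

**Proposition 12.** We have

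$$\mathbb E\Big\{\int(\theta_u^1-\theta_u^0)\,du\Big\}^2\le C\big\{ph^{4s}+(p/n)^{1/2}h^{2s}+n^{-2}\big\}.$$

Fix $\lambda\in[0,1]$. Given the data, draw uniform shifts $U$, and then draw a unit $Z$ from the density $\prod_vk_v^\lambda$ built with these shifts. Let $(U',Z')$ be a conditionally independent copy. Primes will denote quantities computed from this copy. Put

$$O_v=(X_v^{(1)},\dots,X_v^{(n)},U_v,Z_v,U_v',Z_v'),$$

omitting the shifts at categorical vertices. The kernel $k_v^\lambda$ uses only data and shifts on $\mathrm{Fa}(v)$. Hence the law of $(O_v)$ factorizes according to $\mathcal D$.

For $v\in W$, let $\zeta_v=1_{\mathcal E_v}\Delta_v(Z)/k_v^\lambda(Z)$. Each of $\zeta_v$, $\zeta_v'$ and $\zeta_v\zeta_v'$ is a score at $v$ in this model. Fix a separated set $I$, take $\mathcal R$ as in Lemma 9, and put

$$S_v=\mathbb E[\zeta_v\mid\mathcal R],\qquad S_v'=\mathbb E[\zeta_v'\mid\mathcal R],\qquad T_v=\mathbb E[\zeta_v\zeta_v'\mid\mathcal R].$$

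**Lemma 13.** For $v\in I$,

$$\|S_v\|_{L^2}\le C(h^{2s}+\sqrt\rho),\qquad\|T_v\|_{L^2}\le C(h^{4s}+h^{2s}n^{-1/2}+\sqrt\rho).$$

**Proof.** Write $H=H_v$. If $H$ is empty, then $\zeta_v=0$, so assume that it is not.

*Step 1: a reference law.* Under $\Pr^\circ$, let the data have their true law, and let $Z,U,Z',U'$ be uniform and independent of each other and of the data. Write $\mathbb E^\circ$ for expectation under $\Pr^\circ$ given $(O_w)_{w\notin H}$. Under this conditioning, the vectors $X_H^{(i)}$ are independent. By Lemma 2, their densities $g_i$ satisfy $g_i\ge c$ and $\|g_i\|_s\le C$.

Put $\Psi=\prod_{w\in D_v\setminus A}k_w^\lambda(Z)$ and $F=\zeta_v\Psi$. Lemma 9(i) gives

$$S_v=\frac{\mathbb E^\circ[F\Psi']}{\mathbb E^\circ[\Psi\Psi']},\qquad T_v=\frac{\mathbb E^\circ[FF']}{\mathbb E^\circ[\Psi\Psi']}.$$

The denominator is at least $c$. The numerators involve boundedly many coordinates of $Z$ and $Z'$. By (∗), the actual density of those coordinates, given the data and the shifts, is at most $C$. It therefore suffices to bound the numerators in $L^2(\Pr^\circ)$.

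*Step 2: smooth cutoffs.* Let $\Theta$ collect, for each $w\in D_v\setminus A$, the number $k_w(Z)$ and the matrices $G,R,\bar R$ of the cell containing $Z$. When all the corresponding events $\mathcal E_w$ hold, $\Theta$ lies in a fixed compact set on which every $G$ is positive definite. Choose a smooth function $\chi$ that equals one on this set and has compact support in the region where every $G$ is positive definite. With $\mu$ taken at $x=Z$, define

$$\Psi_0=\chi(\Theta)\prod_{w\in D_v\setminus A}(k_w+M_w+\lambda\Delta_w)(Z),$$

$$F_0(\gamma)=\chi(\Theta)\,\mu(\gamma)\prod_{w\in D_v\setminus(A\cup\{v\})}(k_w+M_w+\lambda\Delta_w)(Z),\qquad F_0=F_0\{k_v(Z+\cdot)\}.$$

The variables $\Psi_0$ and $F_0$ are bounded. They equal $\Psi$ and $F$ outside an event of probability at most $C\rho$. Substituting them changes each numerator by at most $C\sqrt\rho$ in $L^2(\Pr^\circ)$.

If $\|\gamma\|_\infty\le1$, then $R^\gamma$ is bounded whenever $\chi(\Theta)\ne0$. So each of $\Psi_0$ and $F_0(\gamma)$ can be written as $\Phi(\Theta,R^\gamma)$, where $\Phi$ is smooth, with support and derivatives bounded by constants. The function $\Phi$ depends on $(Z,U)$ only through the bounded vectors $\varphi(Z)$.

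We can write $(\Theta,R^\gamma)=r_0+\sum_{i=1}^nr_i$, where $r_0$ holds the numbers $k_w(Z)$ and $r_i$ is the contribution of observation $i$. Then

$$|r_i|\le e_i:=C\sum_K\frac{1\{X^{(i)}\in K\}}{n\,\mathrm{vol}(K)},$$

where $K$ ranges over the boundedly many parent and family cells just used. Since $n\,\mathrm{vol}(K)\ge cN$, we have $e_i\le C$. By Lemma 2 and binomial moment bounds, each fixed moment of $\sum_ie_i$ under $\Pr^\circ$ is bounded. Since $Z$ is uniform, the mean of $e_i$ given the data is at most $C/n$.

*Step 3: translation.* Put $t=Z_H$, and condition on the differences $U_H-t$, $Z_H'-t$ and $U_H'-t$. Then $t$ is still uniform. Given $t$, the offsets $z_i=X_H^{(i)}-t$ are independent with densities $g_i(t+z_i)$.

Changing $t$ with the offsets fixed moves the observations, both units and both grids together. Cell memberships and relative positions within cells do not change. Thus $\Phi$, the bounds $e_i$, and the matrices $G$, $R$ and $R^\gamma$ do not depend on $t$, in either copy. Only $k_w(Z)$, $\bar R$ and their primed versions do, through translated arguments of $k_w$. Hence $\|r_0\|_s\le C$ and $\|r_i(\cdot,z_i)\|_s\le e_i(z_i)$ as functions of $t$, and likewise for the primed copy.

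Let $\nu_t(\gamma)$ be the mean of $F_0(\gamma)\Psi_0'$ over the offsets. By (4), $\nu_t$ annihilates polynomials of degree at most $\ell$. By Lemma 15(i),

$$\|t\mapsto\nu_t(\gamma)\|_s\le C\beta^{\lceil s\rceil}\|\gamma\|_\infty,\qquad\beta=1+\sum_i\int(e_i+e_i')\,dz_i.$$

Lemma 16 now gives $|\int\nu_t\{k_v(t+\cdot)\}\,dt|\le C\beta^{\lceil s\rceil}h^{2s}$. Average over the three differences. Since $g_i\ge c$, Jensen's inequality yields

$$|\mathbb E^\circ[F_0\Psi_0']|\le Ch^{2s}\,\mathbb E^\circ\Big[\Big\{1+\sum_i(e_i+e_i')\Big\}^{\lceil s\rceil}\Big].$$

The right side has norm at most $Ch^{2s}$ in $L^4(\Pr^\circ)$, which proves the bound on $S_v$. The same argument without the factor $\Psi_0'$ gives

$$\|\mathbb E^\circ F_0\|_{L^4(\Pr^\circ)}\le Ch^{2s}.\tag{11}$$

*Step 4: covariance of the copies.* Let $\mathbb E^\bullet$ condition further on all of $Z,U,Z',U'$. The two copies are independent under $\Pr^\circ$, so

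$$\mathbb E^\circ[F_0F_0']=\mathbb E^\circ F_0\cdot\mathbb E^\circ F_0'+\mathbb E^\circ\operatorname{cov}^\bullet(F_0,F_0').$$

By (11), the first term has $L^2$ norm at most $Ch^{4s}$. Subtracting a Taylor polynomial shows that $F_0=Ch^sF_0(\gamma)$, where $\|\gamma\|_\infty\le1$ and $\gamma$ depends only on $Z$. Boundedness and Lemma 15(ii) give

$$|\operatorname{cov}^\bullet(F_0,F_0')|\le Ch^{2s}\min(1,\kappa),\qquad\kappa=\sum_i\big(\mathbb E^\bullet[e_ie_i']+\mathbb E^\bullet e_i\cdot\mathbb E^\bullet e_i'\big).$$

Integrating separately over $(Z,U)$ and $(Z',U')$ shows that each summand of $\kappa$ has mean at most $C/n^2$. Since $\min(1,\kappa)^2\le\kappa$, the covariance term has $L^2$ norm at most $Ch^{2s}n^{-1/2}$. ∎

**Proof of Proposition 12.** Differentiating the product of kernels gives

$$\frac d{d\lambda}\int\theta_u^\lambda\,du=\sum_I\Xi_I,\qquad\Xi_I=\mathbb E\Big[f(Z)\sum_{v\in I}\zeta_v\ \Big|\ \text{data}\Big],$$

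where $I$ runs over a partition of $W$ into at most $C$ separated sets. The two units are independent given the data, and $f(Z)f(Z')$ is $\mathcal R$-measurable. By Lemma 9(i),

$$\mathbb E\,\Xi_I^2=\mathbb E\Big[f(Z)f(Z')\Big\{\Big(\sum_{v\in I}S_v\Big)\Big(\sum_{v\in I}S_v'\Big)-\sum_{v\in I}S_vS_v'+\sum_{v\in I}T_v\Big\}\Big].$$

Apply Lemma 9(ii) to each of the three families of scores. Together with Lemma 13, this gives

$$\mathbb E\,\Xi_I^2\le2\sum_{v\in I}\mathbb ES_v^2+\Big(\sum_{v\in I}\mathbb ET_v^2\Big)^{1/2}\le C\big\{ph^{4s}+(p/n)^{1/2}h^{2s}+n^{-2}\big\}.$$

Sum over $I$ and integrate over $\lambda$, using the triangle inequality in $L^2$. ∎

### 5.5 Proof of Theorem 5

By (6),

$$\hat\theta_u-\theta-\mathbb P_n\psi=(\theta_u^1-\theta_u^0)+1_{\mathcal E}(\tilde\theta_u-\theta-\mathbb P_n\psi)+1_{\mathcal E^c}\,\omega_u,$$

where $|\omega_u|\le4+|\mathbb P_n\psi|$. By Proposition 10 and the Cauchy–Schwarz inequality, the last term has second moment at most $C\sqrt{p\rho}\le Cn^{-2}$. Integrate over $u$. Proposition 12 bounds the first term, and Proposition 11 with Jensen's inequality bounds the second. The moment bound on $\psi$ is part of Proposition 10. ∎

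## 6. Lower bounds

### 6.1 Proof of Proposition 7

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Suppose that a smooth family indexed by $t\in[-r,r]$ has Fisher information at most $\mathcal I$ per observation, and that $d\theta/dt\ge\tau\ge0$. Then the maximal mean squared error of any estimator is at least $\tau^2/(n\mathcal I+10/r^2)$.

By Proposition 10, $P_t$ satisfies Assumption 1 with $2\Gamma$ when $|t|\le c$. The chain rule bounds the Kullback–Leibler divergence of $P_t$ from $P$ by $t^2\sum_v\|\psi_v\|_\infty^2\le Ct^2$. The same bound holds for the interventional laws $Q_t$ and $Q$.

The score of both families is $\psi^t=\sum_v\psi_v/(1+t\psi_v)$. It is a sum of martingale differences under $P_t$ and under $Q_t$, and $|\psi^t-\psi|\le C|t|$. Hence the Fisher information is

$$\sum_v\mathbb E_{P_t}\frac{\psi_v^2}{(1+t\psi_v)^2}\le\sigma^2+C|t|.$$

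The second moment of $\psi$ is bounded under both $Q_t$ and $Q$, whose Hellinger distance is at most $C|t|$. With (3), this gives

$$\frac{d\theta(P_t)}{dt}=\mathbb E_{Q_t}[f\psi^t]\ge\mathbb E_Q[f\psi]-C|t|=\sigma^2-C|t|.$$

Take $r=n^{-1/3}$. If $\sigma^2\le Cr$, the claim is trivial. Otherwise, $n$ times the maximal risk is at least $(\sigma^2-Cr)^2/(\sigma^2+Cr+10r)\ge\sigma^2-C'r$. ∎

### 6.2 Proof of Theorem 8

*The graph.* Let $J$ be the largest odd integer not exceeding $p/(d+2)$. Take $J$ disjoint copies of the following graph, and add isolated vertices to reach $p$. Each copy has $d$ independent uniform continuous roots $x$, a treatment $a\in\{\pm1\}$ whose parents are the roots, and an outcome $y\in\{\pm1\}$ whose parents are the roots and the treatment. Set every treatment to $1$, and let $f$ be the majority of the $J$ outcomes.

For independent signs with common mean $t$, the mean of their majority has derivative

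$$J\binom{J-1}{(J-1)/2}2^{-(J-1)}(1-t^2)^{(J-1)/2}$$

in $t$. So for $t\ge0$ that mean is at least $c_0\min(1,\sqrt J\,t)$, where $c_0\in(0,1)$ is an absolute constant.

*Two priors.* Let $r=\lceil(pn^2)^{1/(4s+d)}\rceil$. The condition $p\ge p^*$ gives $r^d\ge n$. Fix a smooth function $\phi$ supported inside the unit cube, with $\int\phi=0$ and $\int\phi^2=1$. In each copy, independently draw uniform signs $\xi_l$ and put

$$g(x)=\alpha\sum_{l\in\{0,\dots,r-1\}^d}\xi_l\,\phi(rx-l),\qquad\alpha=c_1r^{-s}.$$

For small $c_1$, both $\|g\|_s$ and $\|g^2\|_s$ are at most $1/2$. Under both priors, the treatment density is $1+ag(x)$. The outcome density is $1+yg(x)$ under prior 0, and $1+ya\,g(x)^2$ under prior 1. All these laws satisfy Assumption 1.

After intervention, each outcome has mean $0$ under prior 0 and mean $\alpha^2$ under prior 1, whatever the signs. The two values of $\theta$ therefore differ by at least $c_0\min(1,\sqrt J\alpha^2)$.

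*Indistinguishability.* Condition on all the roots, whose law is the same under both priors. The remaining data are then independent across copies and across the $r^d$ cubes within a copy. For one observation, the two densities of $(a,y)$ are

$$1+ag+yg+ayg^2\qquad\text{and}\qquad1+ag+ayg^2+yg^3.$$

They agree after averaging over the sign. So cubes containing at most one observation contribute nothing to the divergence.

For a cube containing $j\ge2$ observations, both mixture densities are even polynomials in $\alpha$ that equal one at $\alpha=0$. They differ by at most $C^j\alpha^2$, and each is at least $4^{-j}$. Their Kullback–Leibler divergence is thus at most $C^j\alpha^4$. A cube contains $j$ observations with probability at most $(n/r^d)^j/j!$. The total divergence is therefore at most

$$Jr^d\alpha^4\sum_{j\ge2}\frac{(Cn/r^d)^j}{j!}\le C\,\frac{Jn^2\alpha^4}{r^d}\le Cc_1^4.$$

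For small $c_1$, Pinsker's inequality puts the two mixtures within total variation distance $1/2$. The two-point testing bound then shows that the minimax risk is at least $c\min(1,J\alpha^4)$. Finally, $J\alpha^4\ge cn^{-1}(p/p^*)^{d/(4s+d)}$. ∎

**Remark 14.** A single binary outcome suffices to show that the exponent is sharp, if the degree bound is large enough. Let $p=\lfloor n^b\rfloor$ with $b>\max(0,4s/d-1)$. For an odd $M\ge3$, take $J=M^D$ as large as possible with $(d+3)J\le p$. Feed the $J$ signs into an $M$-ary tree in which each vertex is a sign whose mean is half the majority of its parents. Let the outcome be the last vertex.

The added kernels are the same under both priors, so they add no information. Iterating the majority bound shows that the two values of $\theta$ differ by at least $(c_0/2)^D\min(1,\sqrt J\alpha^2)$. Here $(c_0/2)^D=J^{-\epsilon}$, with $\epsilon=\log(2/c_0)/\log M$. For a large fixed $M$, the minimax risk is therefore still of larger order than $1/n$.

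## 7. Discussion

Under Assumption 1, regressing each variable on its parents remains complete and efficient without linearity. Up to a logarithmic factor, it does so for every graph size at which $\sqrt n$-consistency can be guaranteed at all.

Periodicity is used in Step 3 of Lemma 13. For $s\le1$ it can be dropped. A variable $X_v\in[0,1]$ may be replaced by $\pm X_v/2\in\mathbb T$ with an independent random sign, which preserves the smoothness order, $\theta$ and $\psi$. For $s>1$, reflection need not preserve smoothness, and our proof does not cover general mechanisms on an interval.

Three other questions remain open here. We have not closed the logarithmic gap or determined the minimax rate above the threshold. We bound the number of children as well as the number of parents, and graphs with hubs may have a different threshold. Finally, we take the MPDAG as given and do not account for errors made in learning it.

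## Appendix. Two analytic lemmas

**Lemma 15.** Let $\Phi,\Phi'$ be smooth, compactly supported functions on a Euclidean space. In this lemma, $C$ may also depend on the dimension and on bounds for their supports and derivatives.

(i) Let $g_1,\dots,g_n$ be probability densities on $\mathbb T^H$ with $\|g_i\|_s\le C$. Suppose that $\|r_0\|_s\le C$ and $\|r_i(\cdot,z)\|_s\le e_i(z)\le C$. Then the function

$$t\mapsto\int\Phi\Big(r_0(t)+\sum_{i=1}^nr_i(t,z_i)\Big)\prod_{i=1}^ng_i(t+z_i)\,dz$$

has Hölder norm at most $C(1+\sum_i\int e_i)^{\lceil s\rceil}$.

(ii) Let $(r_i,r_i')$, $1\le i\le n$, be independent pairs of bounded random vectors, and let $r_0,r_0'$ be constant. Then

$$\Big|\operatorname{cov}\Big\{\Phi\Big(\sum_{i=0}^nr_i\Big),\Phi'\Big(\sum_{i=0}^nr_i'\Big)\Big\}\Big|\le C\sum_{i=1}^n\big(\mathbb E[|r_i||r_i'|]+\mathbb E|r_i|\,\mathbb E|r_i'|\big).$$

**Proof.** The Fourier transforms of $\Phi$ and $\Phi'$ decay faster than any polynomial. It therefore suffices to treat $\Phi(r)=\exp(\mathrm i\omega\cdot r)$ and $\Phi'(r)=\exp(\mathrm i\omega'\cdot r)$, with constants polynomial in $|\omega|$ and $|\omega'|$.

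In (i), the function becomes $\exp\{\mathrm i\omega\cdot r_0(t)\}\prod_ia_i(t)$, where

$$a_i(t)=\int\exp\{\mathrm i\omega\cdot r_i(t,z)\}\,g_i(t+z)\,dz.$$

We have $|a_i|\le1$. Since $g_i$ integrates to one, the chain rule gives $\|a_i-1\|_s\le C(1+|\omega|)^{\lceil s\rceil}\int e_i$.

Apply Leibniz's rule to the product, bounding each undifferentiated factor by one. A derivative of order $j\le\lceil s\rceil-1$ is at most $C(1+\sum_i\|a_i-1\|_s)^j$. Taking a Hölder increment and telescoping over the factors raises the exponent by at most one. This proves (i).

In (ii), the covariance is, up to a factor of modulus one, a difference of two products of $n$ numbers of modulus at most one. Telescoping bounds it by

$$\sum_i|\mathbb E[\varepsilon_i\varepsilon_i']-\mathbb E\varepsilon_i\,\mathbb E\varepsilon_i'|,\qquad\varepsilon_i=\exp(\mathrm i\omega\cdot r_i)-1,\quad\varepsilon_i'=\exp(\mathrm i\omega'\cdot r_i')-1.$$

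Now use $|\varepsilon_i|\le|\omega||r_i|$ and $|\varepsilon_i'|\le|\omega'||r_i'|$. ∎

**Lemma 16.** For $t\in\mathbb T^H$, let $\nu_t$ be a signed measure on $[-h,h]^H$ that annihilates polynomials of degree at most $\ell$, where $\ell+1>2s$. Suppose that $\|t\mapsto\nu_t(\gamma)\|_s\le\|\gamma\|_\infty$ for every bounded $\gamma$. Then

$$\Big|\int\nu_t\{k(t+\cdot)\}\,dt\Big|\le Ch^{2s}\|k\|_s.$$

**Proof.** Let $\Lambda_j$ be the standard smooth dyadic Fourier multipliers, equal to one at frequencies $|\omega|_\infty\le2^j$ and to zero at $|\omega|_\infty\ge2^{j+1}$. They satisfy Jackson's inequality $\|g-\Lambda_jg\|_\infty\le C2^{-js}\|g\|_s$.

Assume $\|k\|_s=1$. Write $k=\sum_{j\ge0}k_j$, with $k_0=\Lambda_0k$ and $k_j=(\Lambda_j-\Lambda_{j-1})k$. Then $\|k_j\|_\infty\le C2^{-js}$. By Bernstein's inequality for trigonometric polynomials, the derivatives of $k_j$ of order $\ell+1$ are at most $C2^{j(\ell+1-s)}$. So for every $y$, the function $k_j(y+\cdot)$ on $[-h,h]^H$ is within

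$$\epsilon_j=C2^{-js}\min\{1,(2^jh)^{\ell+1}\}$$

of a polynomial of degree at most $\ell$. Thus $F_j(t,y)=\nu_t\{k_j(y+\cdot)\}$ satisfies $\|F_j(\cdot,y)\|_s\le\epsilon_j$.

For $j\ge2$, the function $F_j$ contains only frequencies $|\omega|_\infty>2^{j-1}$ in $y$. Applying $\Lambda_{j-2}$ in $t$ leaves only frequencies $|\omega|_\infty<2^{j-1}$ in $t$. The result therefore integrates to zero along the diagonal $y=t$. By Jackson's inequality,

$$\Big|\int F_j(t,t)\,dt\Big|\le\sup_y\|F_j(\cdot,y)-\Lambda_{j-2}F_j(\cdot,y)\|_\infty\le C2^{-js}\epsilon_j.$$

The final bound is immediate for $j=0,1$. Since $\ell+1>2s$, we have $\sum_j2^{-js}\epsilon_j\le Ch^{2s}$. ∎
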